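# FACT under Generic Dependence: Correlation Reveals Every Relevant Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-correlation tests such as FACT detect a feature only if a transformation of that feature alone is correlated with a transformation of the response, after adjustment for the other features. Pure interactions can escape every such test. We prove that generic dependence among the features removes this limitation. Fix any conditional law of the response and any connected graph. For almost every Gaussian copula that is Markov to the graph, a single pair of randomly shifted hyperbolic tangents gives a nonzero signal at exactly the relevant features. Thus weak conditional independence is generically equivalent to conditional independence, even with the marginals held fixed. For tree dependence we find the exact power of the correlation that governs the signal, which answers a question of Chi, Fan and Lv. A companion result covers arbitrary bounded feature densities. Finally, in generic graphical and factor designs, FACT computed with CART forests recovers the relevant set of any fixed sparse noisy model from $O(\log p)$ observations. This requires no smoothness, hierarchy, signal or forest-consistency assumption.

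*Running title*: FACT under generic dependence

## 1 Introduction

Random forests (Breiman, 2001) are often chosen because the response may depend on many features in a nonadditive way. A significance test for this setting should ignore features that are merely correlated with relevant ones, and it should find features that act only through interactions. Let $Y$ be a real response and $\boldsymbol X=(X_1,\dots,X_p)^T$ the feature vector. We call $X_j$ *null* if it is conditionally independent of $Y$ given the other features $\boldsymbol X_{-j}$, and *relevant* otherwise.

The generalised covariance measure (GCM) of Shah and Peters (2020) and its random forests version FACT (Chi, Fan and Lv, 2022) address the first requirement. They estimate the signal
$$
\kappa_j(g_1,g_2)=\mathbb E\,\mathrm{Cov}\{g_1(Y),g_2(X_j)\mid \boldsymbol X_{-j}\},\tag{1}
$$
which vanishes for null features. It can also vanish for a relevant feature, for all transformations $g_1,g_2$ at once. Vanishing of all the signals (1) is the *weak conditional independence* of Daudin (1980). It is also the hypothesis targeted by the RCoT test of Strobl, Zhang and Visweswaran (2019), by Shi et al. (2021) and by Bergen, Sejdinovic and Didelez (2026). The usual remedy lets the transformations depend on $\boldsymbol X_{-j}$ (Scheidegger, Hörrmann and Bühlmann, 2022; Lundborg et al., 2024). One must then search for the interaction among $p$ features. With independent features, this search includes learning a noisy parity of $s$ coordinates, whose statistical query complexity is $p^{\Omega(s)}$ (Blum et al., 1994).

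An experiment of Chi, Fan and Lv (2022, Section 5.2), summarized in Table 1, suggests that dependent features behave differently. The power of FACT for two interacting features rises sharply with the feature correlation, while that of the GCM does not. The authors left the explanation open.

| Correlation $\lambda$ | FACT, $X_{11}$ | FACT, $X_{12}$ | GCM, $X_{11}$ | GCM, $X_{12}$ |
|---|---|---|---|---|
| 0.3 | 0.07 | 0.09 | 0.03 | 0.08 |
| 0.7 | 0.74 | 0.72 | 0.04 | 0.07 |

*Table 1: Rejection rates at level 0.05 with $(n,p)=(250,30)$, from Tables 2–3 of Chi, Fan and Lv (2022). The two features enter only through $10\sin(\pi X_{11}X_{12})$.*

We show that this is an instance of a general law. Our results are as follows.

1. For every response law and almost every Gaussian copula on a connected graph, weak conditional independence is equivalent to conditional independence (Theorem 1). Neither connectedness nor "almost every" can be dropped.
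2. On a tree with generic correlations of size $\lambda$, the best attainable signal has exact order $\lambda^{\tau_j}$, for an explicit integer $\tau_j$ (Theorem 2).
3. For any bounded feature density with bounded support, the transformations $x$ and $x^2$ detect every effect on the mean after a generic quadratic tilt (Theorem 3).
4. FACT with actual CART forests recovers exactly the relevant features from $O(\log p)$ observations in generic graphical and factor designs (Theorems 4 and 5).

The closest earlier work is the smoothed analysis of sparse learning, from which we take the idea of fixing the target and randomizing the design. Kalai, Samorodnitsky and Teng (2009) and Brutzkus, Daniely and Malach (2020) perturb the biases of independent bits. Chandrasekaran and Klivans (2025) perturb the external field of a binary Markov random field and use a conditional correlation statistic. Cornacchia, Mikulincer and Mossel (2025) shift the mean of Gaussian or Boolean inputs. These perturbations move the marginals. In Theorems 1, 2 and 5 only the dependence changes, and the latent Gaussian vector stays centered. Generic faithfulness results (Meek, 1995) differ in that they perturb the response law too. The use of one randomly chosen analytic test function goes back to Bierens (1990) and Stinchcombe and White (1998).

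For nonparametric variable selection, Comminges and Dalalyan (2012) reach the sample size $O(\log p)$ by examining all small subsets. Azadkia and Chatterjee (2021) assume that a forward step always makes progress. The theory of Chi, Fan and Lv (2022) assumes a nonzero signal and consistency rates for two forests. Here we prove that the signal is nonzero, prove that one forest is consistent, and need no accuracy from the other.

Section 2 describes the model and Section 3 the procedure. Section 4 contains the theory, and Section 5 applies it to parities and to the model behind Table 1. The Supplementary Material holds the proofs.

## 2 Model setting

Let $S$ be the set of relevant features. Draw $\widetilde X_j$ from the law of $X_j$ given $\boldsymbol X_{-j}$, conditionally independently of $(X_j,Y)$. Then
$$
\kappa_j(g_1,g_2)=\mathbb E[g_1(Y)g_2(X_j)]-\mathbb E[g_1(Y)g_2(\widetilde X_j)].\tag{2}
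$$
Weak conditional independence therefore says only that the two bivariate laws of $(Y,X_j)$ and $(Y,\widetilde X_j)$ agree.

**Condition 1.** We have $X_k=\zeta(W_k)$ for all $k$, where $\zeta$ is continuous and strictly increasing, and $\boldsymbol W\sim N(0,R)$ for a positive definite correlation matrix $R$. The conditional law of $Y$ given $\boldsymbol X$, called the *response law*, is arbitrary but does not change with $R$.

A feature $X_j$ is null exactly when, for every bounded $g_1$, the function $m(\boldsymbol w)=\mathbb E[g_1(Y)\mid \boldsymbol W=\boldsymbol w]$ agrees almost everywhere with a function free of $w_j$. Since all laws $N(0,R)$ have the same null sets, $S$ does not depend on $R$. By Fubini's theorem, the response law involves only $\boldsymbol X_S$. The common marginal $\zeta$ is a convenience: Theorems 1 and 2 hold with the same proofs if it varies with $k$.

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal P(G)$ be the set of positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. It is open and convex in its free entries. Let $R(\Theta)$ be the correlation matrix of $\Theta^{-1}$. As $\Theta$ ranges over $\mathcal P(G)$, we obtain all nondegenerate Gaussian copulas that are Markov to $G$. "Almost every" always refers to Lebesgue measure.

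## 3 FACT with randomly shifted transformations

For $u=(u_1,u_2)\in\mathbb R^2$, put
$$
g_1(y)=\tanh(y-u_1),\qquad g_2(x)=\tanh(x-u_2),\tag{3}
$$
and write $\kappa_j(u)$ for the resulting signal. We observe an i.i.d. inference sample of size $n$ and an independent training sample of size $N$. Fix $\alpha\in(0,1)$ and $\gamma_0\in(0,1]$.

**Algorithm 1.**

1. Draw $u$ uniformly from $[0,1]^2$.
2. For each $j$, fit $g_1(Y)$ to $\boldsymbol X_{-j}$ on the training sample by any method with values in $[-1,1]$, such as a forest with arbitrary tuning. Call the fit $\widehat Y_j$.
3. For each $j$, fit $g_2(X_j)$ to $\boldsymbol X_{-j}$ by the average $\widehat X_j$ of $M$ CART trees of depth $D$. Each tree uses its own resample of a fixed size at least $\gamma_0N$, drawn from the training sample with or without replacement. Each node uses a fresh uniformly random set of at least $\gamma_0(p-1)$ candidate features.
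4. On the inference sample, form $d_i=[g_1(Y_i)-\widehat Y_j(\boldsymbol X_{i,-j})][g_2(X_{ij})-\widehat X_j(\boldsymbol X_{i,-j})]$ and
$$
F_j=\frac{\sum_i d_i}{\{\sum_i(d_i-\bar d)^2\}^{1/2}},\qquad e_j=\{2\Phi(-|F_j|)\}^{-1/2}-1 .
$$
5. Output $\widehat S=\{j:e_j\ge p/\alpha\}$.

Here $\Phi$ is the standard Gaussian distribution function. Apart from the shift $u$, this is the FACT of Chi, Fan and Lv (2022) with one fold and one pair of transformations, without truncation or standardization, applied at level $\alpha/p$. It uses no knowledge of the graph or the copula.

## 4 Theory of FACT under dependent features

### 4.1 Generic detection of all relevant features

**Theorem 1.** *Assume Condition 1 with $R=R(\Theta)$ and $\Theta\in\mathcal P(G)$.*

*(a) If $G$ is connected, then for almost every $(\Theta,u)$,*
$$
\{j:\kappa_j(u)\neq0\}=S .
$$
*Moreover, for each $j\in S$ there are integers $l_1,l_2\ge1$ such that $\kappa_j(\tanh^{l_1},\tanh^{l_2})\ne0$ for almost every $\Theta$.*

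*(b) For general $G$, let $\mathcal C$ be the connected component of $j$. For almost every $(\Theta,u)$, the following are equivalent: $\kappa_j(u)=0$; all signals (1) with bounded transformations vanish; and $Y$ is conditionally independent of $X_j$ given $\boldsymbol X_{\mathcal C\setminus\{j\}}$.*

With independent features, FACT sees only marginal association. A chain of weak generic correlations already lets it see every interaction, of any order, and every effect on the conditional distribution. The same conclusion applies to every test that is consistent against violations of weak conditional independence.

The signal is analytic in $\Theta$, so the difficulty is to show that it does not vanish identically. The response law is an arbitrary function of $p$ variables, while a tree has only $p-1$ correlations. The next result shows that cancellation in (2) does occur.

**Proposition 1.** *(a) For every $R$ with $p\ge2$ and every $j$, there is a response law under which $X_j$ is relevant and all signals (1) with bounded transformations vanish.*

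*(b) For $1<j<p$, a single response law has this property for all the matrices $R=(\lambda^{|k-l|})$, $|\lambda|<1$.*

### 4.2 Power analysis

Let $G$ be a tree with edge set $E$. Then $R_{kl}$ is the product of the edge correlations $\rho_e$ along the path from $k$ to $l$. Let $\gamma$ denote the standard Gaussian measure in any dimension, and let $\mathrm{He}_k$ be the monic Hermite polynomials. For $b\in\{0,1,\dots\}^E$ and a bounded function $m(x,\boldsymbol z)$, where $x=w_j$ and $\boldsymbol z=\boldsymbol w_{-j}$, define
$$
H_{b,v}=\prod_{e\ni v}\mathrm{He}_{b_e},\qquad
\psi_b(\boldsymbol z)=\prod_{v\ne j}H_{b,v}(z_v),\qquad
c_b(x)=\int m(x,\boldsymbol z)\psi_b(\boldsymbol z)\,d\gamma(\boldsymbol z).\tag{4}
$$

**Definition 1.** The *correlation exponent* $\tau_j$ is the least $|b|=\sum_eb_e$ for which $c_b$ is not almost everywhere constant, for some $m=\mathbb E[g_1(Y)\mid\boldsymbol W=\cdot\,]$ with $g_1$ bounded.

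**Theorem 2.** *Assume Condition 1 on a tree, and let $j\in S$. Then $\tau_j<\infty$, and the following hold.*

*(a) For a constant $C$ depending only on the tree and $\tau_j$,*
$$
\sup_{|g_1|,|g_2|\le1}|\kappa_j(g_1,g_2)|\le C\,\|\rho\|_\infty^{\tau_j}.
$$

*(b) For almost every $(u,a)\in\mathbb R^2\times\mathbb R^E$ there is $c\neq0$ such that, with $\rho=\lambda a$,*
$$
\kappa_j(u)=c\lambda^{\tau_j}+O(\lambda^{\tau_j+1})\quad\text{as }\lambda\to0 .
$$

One random pair (3) thus attains the best order available to any bounded transformations. The role of $\tau_j$ resembles that of the information exponent of Ben Arous, Gheissari and Jagannath (2021), but $\tau_j$ also depends on where the interacting features sit in the tree.

### 4.3 Two transformations beyond Gaussian copulas

If the marginals may move, Gaussianity is not needed, and the fixed transformations $x$ and $x^2$ of Chi, Fan and Lv (2022, Section 4.2) suffice. Let $f_0$ be any bounded density with bounded support in $\mathbb R^p$, $p\ge2$. For a graph $G$ with edge set $E$, put
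$$
f_\theta(\boldsymbol x)\propto f_0(\boldsymbol x)\exp\Big(\sum_k\theta_{kk}x_k^2+\sum_{\{k,l\}\in E}\theta_{kl}x_kx_l\Big).
$$

**Theorem 3.** *Let $G$ be connected, $\boldsymbol X\sim f_\theta$, and $\mathbb E(Y\mid\boldsymbol X)=m(\boldsymbol X)$ for a fixed bounded $m$. If $m(\boldsymbol X)$ is not almost surely a function of $\boldsymbol X_{-j}$, then for almost every $\theta$,*
$$
|\kappa_j(y,x)|+|\kappa_j(y,x^2)|>0 .
$$

Both transformations are needed. If $f_0$ is symmetric under $\boldsymbol x\mapsto-\boldsymbol x$, so is every $f_\theta$. The first signal then vanishes for all even $m$, and the second for all odd $m$.

### 4.4 Exact recovery in large-scale multiple inference

We return to Condition 1 and let $p$ grow, keeping $S$ and the law of $Y$ given $\boldsymbol X_S$ fixed.

**Condition 2.** The response is not almost surely a function of $\boldsymbol X$.

**Condition 3.** For a constant $\Lambda$, $\max_j\sum_k|(R^{-1})_{jk}|\le\Lambda$.

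**Theorem 4.** *Assume Conditions 1–3. There is a constant $C$, depending only on the response law, $\zeta$, $\Lambda$, $\gamma_0$ and $\alpha$, with the following property. If $p\ge C$, $D\ge2$, and*
$$
N\ge C\,5^D\log p,\qquad M\ge16D\log p,\qquad C\le\frac n{\log p}\le\frac1C\sqrt{\frac D{\log D}},\tag{5}
$$
*then for every $u\in[0,1]^2$, with probability at least $1-Cp^{-1/4}$,*
$$
\Big\{j:|\kappa_j(u)|\ge16\sqrt{\tfrac{\log p}n}\Big\}\subset\widehat S\subset\Big\{j:|\kappa_j(u)|>\tfrac1C\sqrt{\tfrac{\log p}n}\Big\}\subset S .
$$

The exclusion of null features needs no genericity. The upper bound on $n$ is the sample imbalance proposed by Chi, Fan and Lv (2022). In the setting of Theorem 2(b), and within the range (5), an inference sample of order $\lambda^{-2\tau_j}\log p$ is both necessary and sufficient for Algorithm 1 to select $X_j$.

**Condition 4.** The matrix $R$ is random, independent of $u$, and follows one of two models.

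- **Graphical model.** $R=R(\Theta)$ satisfies Condition 3, and the diagonal entries of $\Theta$ and $\Theta^{-1}$ are at most $\Lambda$. There is a fixed tree on a fixed vertex set $T\supset S$. Given all other entries of $\Theta$, the entries on the edges of this tree and on the diagonal of $T$ have a joint density bounded by $\Lambda$.
- **Factor model.** $R_{kl}=\ell_k^T\ell_l$ for $k\ne l$. The loadings $\ell_k\in\mathbb R^r$ are i.i.d. with a fixed density supported in a centered ball of radius less than one.

For an example of the first model, add small independent uniform noise to the nonzero entries of the inverse of $(\lambda^{|k-l|})$. In the second model the features are exchangeable, so the design carries no information about the location of $S$.

**Theorem 5.** *Assume Conditions 1, 2 and 4. Take $n=\lceil D^{1/3}\log p\rceil$, $N\ge6^D\log p$ and $M\ge16D\log p$. For every $\delta>0$ there are $D_0$ and $p_0$ such that*
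$$
\mathbb P(\widehat S=S)\ge1-\delta\qquad\text{for all }D\ge D_0,\ p\ge p_0 .
$$
*The probability is over the design, the data and the algorithm.*

With $D=D_0$, the total sample size can be $O(\log p)$. If Step 2 uses forests like those of Step 3, the running time is then $p^2$ times a fixed power of $\log p$, whatever the order of the interactions. The order $\log p$ cannot be improved: in the factor model with a binary response, each observation carries at most one bit about $S$.

The constants in Theorem 5 come from a compactness argument. They are not explicit, and they depend on the response law. We do not treat growing $|S|$ or the out-of-bag implementation.

## 5 Examples

**Proposition 2.** *(a) On a tree, let $Y\in\{-1,1\}$ and $\mathbb E(Y\mid\boldsymbol W)=\prod_{k\in S}o_k(W_k)$, where each $o_k$ is odd, bounded by one and positive on $(0,\infty)$. For $j\in S$, the exponent $\tau_j$ is the number of edges whose removal separates an odd number of members of $S$ from $j$.*

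*(b) Let $\zeta=\Phi-1/2$, $R=(\lambda^{|k-l|})$, and $\mathbb E(Y\mid\boldsymbol X)=10\sin(\pi X_{11}X_{12})+h(\boldsymbol X_{-11})$ with $h$ bounded. Then $\kappa_{11}(y,g_2)=0$ for every $\lambda$ and every odd $g_2$ bounded on $(-1/2,1/2)$. For $g_2(x)=x^2$ or $\tanh^2x$, we have $\kappa_{11}(y,g_2)=c\lambda+O(\lambda^2)$ with $c>0$.*

By part (a), a parity of $s$ consecutive features in a chain has exponent $\lfloor s/2\rfloor$ at its endpoints. Part (b) is the model of Table 1, with the response left untransformed as in the power analysis of Chi, Fan and Lv (2022). It accounts for the pattern they report. The GCM has no signal at any correlation, while the squared transformation has a signal that starts at zero and initially grows linearly in $\lambda$.

---

# Supplementary Material

Section A proves the theorems. Section B proves the propositions and Lemmas 1–5; the lemmas do not rely on the theorems. We write $\xi$ for a standard Gaussian variable, $g=g_2\circ\zeta$, $\widetilde W_j=\zeta^{-1}(\widetilde X_j)$, $\mu_j=\mathbb E(W_j\mid\boldsymbol W_{-j})$ and $\sigma_j^2=1/(R^{-1})_{jj}$. By (2),
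$$
\kappa_j=\mathbb E\big[m(\boldsymbol W)\{g(W_j)-g(\widetilde W_j)\}\big].\tag{A.1}
$$
We use repeatedly that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.

## A Proofs of Theorems 1–5

### A.1 Proof of Theorem 1

(a) Null features have zero signal. Let $j\in S$. Theorem 2(b), applied to a spanning tree of $G$, gives a correlation matrix $R^0$ and a point $u^0$ with $\kappa_j(u^0)\ne0$. The matrix $\Theta^0=(R^0)^{-1}$ lies in $\mathcal P(G)$, and $R(\Theta^0)=R^0$. By Lemma 1, the signal is analytic on the connected set $\mathcal P(G)\times\mathbb R^2$. Hence it is nonzero almost everywhere.

At $R^0$, the laws of $(\tanh Y,\tanh X_j)$ and $(\tanh Y,\tanh\widetilde X_j)$ differ and have the same marginals. They have bounded support, so they differ in a mixed moment of some order $(l_1,l_2)$ with $l_1,l_2\ge1$. Analyticity in $\Theta$ gives the second claim.

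(b) The vectors $\boldsymbol X_{\mathcal C}$ and $\boldsymbol X_{\mathcal C^c}$ are independent. By (2), $\kappa_j$ is therefore the signal in the problem whose only features are $\boldsymbol X_{\mathcal C}$. Fix the block of $\Theta$ on $\mathcal C^c$. This fixes the law of $Y$ given $\boldsymbol X_{\mathcal C}$.

If $X_j$ is null in this smaller problem, all signals vanish. Otherwise, part (a) gives $\kappa_j(u)\ne0$ for almost every $(\Theta_{\mathcal C\mathcal C},u)$. The first case is thus equivalent to $\kappa_j(u)$ vanishing identically in $(\Theta_{\mathcal C\mathcal C},u)$, which is a closed condition on the fixed block. Fubini's theorem completes the proof. ∎

### A.2 Proof of Theorem 2

Choose a bounded $g_1$ for which $m$ depends on $x$, and put $m^\circ(x,\boldsymbol z)=m(x,\boldsymbol z)-\int m(t,\boldsymbol z)\,d\gamma(t)$. If all $c_b$ were constant, then for almost every $x$ the function $m^\circ(x,\cdot)$ would be orthogonal to every $\psi_b$. Lemma 4 would give $m^\circ=0$ almost everywhere, a contradiction. Hence $\tau_j<\infty$.

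By Lemma 3(a), all Taylor coefficients of $\kappa_j$ at $\rho=0$ of order below $\tau_j$ vanish, for all bounded transformations. By Lemma 1, the derivatives of order $\tau_j$ are bounded on $\|\rho\|_\infty\le1/2$, uniformly over $|g_1|,|g_2|\le1$. Taylor's theorem proves (a) on this set, and the bound $|\kappa_j|\le2$ proves it elsewhere.

For (b), take $b$ attaining the minimum in Definition 1. Derivatives of Gaussian densities are integrable. The coefficient of $\rho^b$ therefore equals $\int g_1(y)g_2(x)\,d\nu_b(y,x)$ for a finite signed measure $\nu_b$. Lemma 3(b) gives $\nu_b\ne0$. By Lemma 2, the coefficient is nonzero for the pair (3) and almost every $u$. For such $u$, the Taylor term of degree $\tau_j$ is a nonzero homogeneous polynomial, so it is nonzero at almost every $a$. ∎

### A.3 Proof of Theorem 3

Write $x=x_j$ and $\boldsymbol z=\boldsymbol x_{-j}$, and set
$$
U(\boldsymbol z;t)=\int e^{tx+\theta_{jj}x^2}f_0(x,\boldsymbol z)\,dx,\qquad
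V(\boldsymbol z;t)=\int m(x,\boldsymbol z)e^{tx+\theta_{jj}x^2}f_0(x,\boldsymbol z)\,dx .
$$
With derivatives taken in $t$, let $A_l=V^{(l)}-VU^{(l)}/U$ for $l=1,2$. Put $A_l=0$ when $U(\boldsymbol z;\cdot)\equiv0$. Up to the positive normalizing constant of $f_\theta$, the signal $\kappa_j(y,x^l)$ equals
$$
\int e^{q(\boldsymbol z)}A_l\Big(\boldsymbol z;\sum_{k:\{j,k\}\in E}\theta_{jk}z_k\Big)d\boldsymbol z,\tag{A.2}
$$
where $q$ collects the terms of the tilt that do not involve $x$.

In a small complex neighborhood of any real $\theta$, the exponent in $U$ has imaginary part at most $\pi/4$ in absolute value. There $|U|\ge c\int f_0(x,\boldsymbol z)\,dx$, so the integrand of (A.2) is holomorphic and bounded. Thus (A.2) is analytic in $\theta$. We suppose that it vanishes identically for $l=1,2$, and show that $m$ is free of $x$. From now on $\theta_{jj}=0$.

*Step 1: removing the integral.* Let $\mathcal C_1,\dots,\mathcal C_r$ be the components of $G$ after deleting $j$, and choose a neighbor $k_a\in\mathcal C_a$ of $j$ in each. Set $\theta_{jk_a}=s_a$, and set the other coefficients on edges at $j$ to zero.

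As a function of the coefficients of $q$, (A.2) is the Laplace transform of a compactly supported signed measure, namely the image of $A_l\,d\boldsymbol z$ under
$$
\boldsymbol z\mapsto\big((z_k^2)_{k\ne j},\ (z_kz_{k'})_{\{k,k'\}\in E,\ k,k'\ne j}\big).
$$
So this image measure is zero. Off the coordinate hyperplanes, the map determines $\boldsymbol z$ exactly up to one sign change per component. Write $\epsilon\boldsymbol z$ for these sign changes, where $\epsilon\in\{\pm1\}^r$. Taking all rational $s_a$ and using continuity in $t$, we find that for almost every $\boldsymbol z$,
$$
\sum_\epsilon A_l(\epsilon\boldsymbol z;\epsilon^T\boldsymbol t)=0\qquad\text{for all }\boldsymbol t\in\mathbb R^r,\ l=1,2.\tag{A.3}
$$
Fix such a $\boldsymbol z$ with $U(\boldsymbol z;\cdot)\not\equiv0$.

*Step 2: isolating one pair of terms.* Put $P_l(t)=A_l(\boldsymbol z;t)+A_l(-\boldsymbol z;-t)$. For each $\epsilon\ne\pm\boldsymbol 1$, differentiate (A.3) in a direction orthogonal to $\epsilon$ but not to $\boldsymbol 1$. Only a derivative of $P_l$ survives, so $P_l$ is a polynomial.

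Each nonzero $U$ is a transcendental entire function of order at most one. For a transcendental meromorphic function $U$ of finite order $\varrho$ and any $\varepsilon>0$, Gundersen (1988, Corollary 2) gives $|U^{(l)}(t)/U(t)|\le|t|^{l(\varrho-1+\varepsilon)}$ whenever $|t|>1$ lies outside a set of finite logarithmic measure. Hence $|U^{(l)}/U|(iy)\le y^{1/4}$ for $y>1$ outside such a set.

By Plancherel's theorem, $\int|V(iy)|^2dy<\infty$. So $|V(iy)|\le y^{-1/2}$ outside another set of finite logarithmic measure. Also $V^{(l)}(iy)\to0$ by the Riemann–Lebesgue lemma. The same bounds hold at $(-\boldsymbol z,-iy)$. Therefore $P_l(iy)\to0$ along some sequence $y\to\infty$, and $P_l\equiv0$.

*Step 3: a Wronskian identity.* Put $U_\pm(t)=U(\pm\boldsymbol z;\pm t)$, define $V_\pm$ likewise, and let $\mathcal W_\pm=V_\pm'U_\pm-V_\pm U_\pm'$. If $U_-\equiv0$, then $P_1=0$ gives $\mathcal W_+\equiv0$. Otherwise $P_1=P_2=0$ reads
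$$
\frac{\mathcal W_+}{U_+}=\frac{\mathcal W_-}{U_-},\qquad \frac{\mathcal W_+'}{U_+}=-\frac{\mathcal W_-'}{U_-}.
$$
These identities give $(\mathcal W_+\mathcal W_-)'=0$. The entire function $\mathcal W_+\mathcal W_-$ tends to zero along the imaginary axis, so it vanishes. One factor is then identically zero, and by the first identity both are.

In either case $V_+/U_+$ is constant. By uniqueness of Laplace transforms, $m(\cdot,\boldsymbol z)$ is constant almost everywhere on $\{f_0(\cdot,\boldsymbol z)>0\}$. This contradicts the hypothesis on $m$. ∎

### A.4 Proof of Theorem 4

Condition on all the fitted functions. By Lemma 5, with probability at least $1-2/p$, every $\widehat X_j$ has mean squared error at most $B=C_1\sqrt{\log D/D}$. We work on this event.

Fix $j$. The $d_i$ are i.i.d. with $|d_i|\le4$. Their mean is $\kappa_j(u)$ plus the expected product of the two fitting errors. The error of $\widehat Y_j$ is at most 2 in absolute value, so
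$$
|\mathbb Ed_i-\kappa_j(u)|\le2\sqrt B.\tag{A.4}
$$

We next bound $v=\mathrm{Var}(d_i)$ from below. Conditioning on $\boldsymbol X$ gives
$$
v\ge\mathbb E\big[\mathrm{Var}\{g_1(Y)\mid\boldsymbol X\}\,\{g(W_j)-\widehat X_j\}^2\big].
$$
By Condition 2, $\mathbb E\,\mathrm{Var}\{g_1(Y)\mid\boldsymbol X\}$ is positive. It is continuous in $(R_{SS},u_1)$. Condition 3 gives $R\succeq\Lambda^{-1}I$, so by compactness this expectation is at least a constant $a_0>0$.

Choose $t_0$ with $\mathbb P(|\xi|>t_0)\le a_0/4$, and put $h=a_0/(4\sqrt\Lambda)$. Let $3\varepsilon>0$ be the minimum of $g(w+h)-g(w)$ over $|w|\le t_0$ and $u_2\in[0,1]$. For any $c$, the set $\{|w|\le t_0:|g(w)-c|\le\varepsilon\}$ has length at most $h$. The density of $W_j$ given $\boldsymbol W_{-j}$ is at most $\sqrt\Lambda$. Hence $\mathbb P\{|g(W_j)-\widehat X_j|\le\varepsilon\}\le a_0/2$. Since $\mathrm{Var}\{g_1(Y)\mid\boldsymbol X\}\le1$, we obtain $v\ge v_0:=\varepsilon^2a_0/2$.

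Let $\widehat v=n^{-1}\sum_i(d_i-\bar d)^2$, so that $F_j=\sqrt n\,\bar d/\sqrt{\widehat v}$. Apply Bernstein's inequality to $\bar d$, and Hoeffding's inequality to the averages of $d_i$ and $d_i^2$. If $n\ge C\log p$ with $C$ large, then with probability at least $1-6p^{-5/4}$,
$$
\sqrt n\,|\bar d-\mathbb Ed_i|\le\sqrt{2.5\,v\log p}+\frac{10\log p}{\sqrt n}\le1.6\sqrt{v\log p},\qquad 0.9v\le\widehat v\le16 .
$$
Take a union bound over $j$. For large $C$, the upper bound on $n$ in (5) gives $2\sqrt{nB}\le0.05\sqrt{v_0\log p}$.

Now $j\in\widehat S$ exactly when $|F_j|\ge t_p$, where $2\Phi(-t_p)=(1+p/\alpha)^{-2}$. We have $t_p/\sqrt{\log p}\to2$. For large $p$, (A.4) gives two implications.

- If $\sqrt n|\kappa_j(u)|\le0.05\sqrt{v_0\log p}$, then $|F_j|\le1.7\sqrt{\log p/0.9}<1.8\sqrt{\log p}<t_p$.
- If $\sqrt n|\kappa_j(u)|\ge16\sqrt{\log p}$, then $|F_j|\ge\frac14(16-1.65\cdot4)\sqrt{\log p}>2.3\sqrt{\log p}>t_p$.

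These are the first two inclusions. The third holds because null features have zero signal. ∎

### A.5 Proof of Theorem 5

We claim that for each $j\in S$,
$$
\lim_{\eta\to0}\ \limsup_{p\to\infty}\ \mathbb P\{|\kappa_j(u)|\le\eta\}=0,\tag{A.5}
$$
and that Condition 3 holds with probability tending to one for some constant $\Lambda$. This suffices. For large $D$, the stated sample sizes satisfy (5), and $16\sqrt{\log p/n}\le16D^{-1/6}$ is arbitrarily small. We then apply Theorem 4 conditionally on $(R,u)$.

*Graphical model.* Let $\theta$ collect the distinguished entries. Let $A(\theta)$ be the symmetric $T\times T$ matrix with these entries and zeros elsewhere. By the Schur complement formula,
$$
J:=\{(\Theta^{-1})_{TT}\}^{-1}=A(\theta)-Q,
$$
where $Q$ depends only on the other entries and $Q_{jj}\ge0$. The matrix $R_{SS}$ is a block of the correlation matrix of $J^{-1}$, and $\sigma_j^2=1/\{\theta_{jj}(J^{-1})_{jj}\}$.

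For any $(\theta,Q)$ with $J\succ0$ and $Q_{jj}\ge0$, these formulas give
$$
0<\sigma_j^2\le\frac1{J_{jj}(J^{-1})_{jj}}\le\frac1{(R_{SS}^{-1})_{jj}} .
$$
So Lemma 1 expresses the signal as a function $\Xi(\theta,Q,u)$ that does not depend on $p$. It is continuous, and for fixed $Q$ it is analytic on the convex set $\{\theta:A(\theta)\succ Q\}\times\mathbb R^2$.

Theorem 1, applied to the tree on $T$, gives $(\theta^0,u^0)$ with $A(\theta^0)\succ0$ and $\Xi(\theta^0,0,u^0)\ne0$. For every $Q$, scale invariance gives
$$
\Xi(c\theta^0,Q,u^0)=\Xi(\theta^0,Q/c,u^0)\to\Xi(\theta^0,0,u^0)\quad\text{as }c\to\infty .
$$
Hence the zero set of $\Xi(\cdot,Q,\cdot)$ is null for every $Q$.

By Condition 4, $(\theta,Q)$ lies in the compact set $\mathcal K$ defined by $\|\theta\|_\infty\le\Lambda$, $Q_{jj}\ge0$ and $(|T|\Lambda)^{-1}I\preceq J\preceq|T|\Lambda I$. Put
$$
Z(Q,\eta)=\{(\theta,u):(\theta,Q)\in\mathcal K,\ u\in[0,1]^2,\ |\Xi(\theta,Q,u)|\le\eta\}.
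$$
The volume of $Z(Q,\eta)$ tends to zero with $\eta$, uniformly in $Q$. Otherwise there are $\eta_i\to0$ and $Q_i\to Q$ for which the uniformly bounded sets $Z(Q_i,\eta_i)$ have volume at least some $c>0$. Their limit superior then has volume at least $c$. By continuity it lies in the zero set of $\Xi(\cdot,Q,\cdot)$, a contradiction. The bound on the conditional density now gives (A.5).

*Factor model.* Write $W_k=\ell_k^T\boldsymbol F+(1-\|\ell_k\|^2)^{1/2}\xi_k$ with independent standard Gaussian $\boldsymbol F$ and $\xi_k$. By the law of large numbers, $p^{-1}\sum_k\ell_k\ell_k^T/(1-\|\ell_k\|^2)$ converges almost surely to a nonrandom positive definite matrix. By the Woodbury formula, $R^{-1}$ is then a bounded diagonal matrix plus a matrix with entries $O(1/p)$. This gives Condition 3.

The same limit gives $\mathrm{Cov}(\boldsymbol F\mid\boldsymbol W_{-j})\to0$, so $\sigma_j^2\to1-\|\ell_j\|^2$. Since $\mathrm{Var}(W_j\mid\boldsymbol W_{S\setminus\{j\}})\ge1-\|\ell_j\|^2$, Lemma 1 applies at the limit, and almost surely
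$$
\kappa_j(u)\to\Psi_j(R_{SS},1-\|\ell_j\|^2,u).
$$
The limit is analytic in $u$ and in $(\ell_k)_{k\in S}$ over the product of open unit balls. When these loadings lie on a common line through the origin, it is the signal for a star with leaves $S$ and an additional null feature at the center. By Theorem 2(b), it is not identically zero. It is therefore nonzero almost surely, which gives (A.5). ∎

## B Proofs of Propositions 1–2 and some key lemmas

### B.1 Proof of Proposition 1

(a) If $\sigma_j^2=1$, then $W_j$ is independent of the other coordinates. Take $Y=\mathrm{sign}(W_jW_k)+\xi$ for some $k\ne j$, with independent noise $\xi$. This response is independent of $W_j$, and also of $\widetilde W_j$.

If $\sigma_j^2<1$, put $V=\sigma_j^2\mu_j-2(1-\sigma_j^2)(W_j-\mu_j)$. Then
$$
\mathrm{Cov}(V,W_j)=-\sigma_j^2(1-\sigma_j^2)=-\mathrm{Cov}(V,\widetilde W_j).
$$
So $(V,W_j)$ and $(-V,\widetilde W_j)$ have the same law. Take $Y=V^2+\xi$. In both cases $X_j$ is relevant and (2) vanishes.

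(b) Let $Y\in\{-1,1\}$ have conditional mean $\tanh(W_j)\tanh(W_{j+1}-W_{j-1})$. Exchanging $W_{j-1}$ and $W_{j+1}$ preserves the law of $(W_{j-1},W_j,W_{j+1},\widetilde W_j)$ and reverses the sign of this mean. Every $g_1(Y)$ is affine in $Y$, so (2) vanishes. ∎

### B.2 Proof of Proposition 2

(a) It suffices to take $g_1(y)=y$. With $o_v=1$ for $v\notin S$,
$$
c_b(x)=o_j(x)\prod_{v\ne j}\mathbb E[o_v(\xi)H_{b,v}(\xi)].
$$
This vanishes unless $\sum_{e\ni v}b_e\equiv\mathbf 1\{v\in S\}\pmod 2$ for all $v\ne j$. Sum these congruences over the vertices that an edge $e$ separates from $j$. The result is that $b_e$ has the parity of the number of members of $S$ among those vertices. For the solution with all $b_e\in\{0,1\}$, each $H_{b,v}$ is a monomial with the same parity as $o_v$. Every expectation in the product is then positive.

(b) The term $h$ contributes nothing to (A.1), so we drop it. The sine term is even in $\boldsymbol W$. The symmetry $(\boldsymbol W,\widetilde W_{11})\mapsto-(\boldsymbol W,\widetilde W_{11})$ gives the first claim.

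The sine term involves only $w_{11}$ and $w_{12}$, and is odd in $w_{12}$. Among the $b$ with $|b|\le1$, only the unit vector on the edge $\{11,12\}$ therefore has $c_b\ne0$. For this $b$,
$$
c_b(x)=10\,\mathbb E[\xi\sin\{\pi\zeta(x)\zeta(\xi)\}].
$$
This function is odd, and it is strictly increasing because $|\zeta|<1/2$. In the proof of Lemma 3, the coefficient of $\rho^b$ in $f_\rho a_\rho$ is $(x+x')z_{12}$. So $q_b=\mathbb E[\xi c_b(\xi)]$, and (A.6) gives
$$
\kappa_{11}=\lambda\,\mathrm{Cov}\{g(\xi),\xi c_b(\xi)\}+O(\lambda^2).
$$
Both arguments of the covariance are strictly increasing functions of $|\xi|$, so it is positive. ∎

### B.3 Lemma 1 and its proof

**Lemma 1.** *For bounded measurable $h$, the integral of $h$ against $N(0,\Gamma)$ is analytic in $\Gamma\succ0$. Its derivatives may be taken under the integral, and on compact sets each is bounded by a multiple of $\|h\|_\infty$. Under Condition 1 and for $j\in S$, we have $\kappa_j(u)=\Psi_j(R_{SS},\sigma_j^2,u)$, where $\Psi_j(A,v,u)$ does not depend on $p$ and is analytic on*
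$$
\{A\text{ a positive definite correlation matrix},\ 0<v<2/(A^{-1})_{jj},\ u\in\mathbb R^2\}.
$$

*Proof.* For complex symmetric $\Gamma$ near a positive definite matrix, the Gaussian density is holomorphic in $\Gamma$ and dominated by a fixed integrable function. This and Cauchy's estimates give the first two claims.

With $A=R_{SS}$ and $v=\sigma_j^2$, the vector $(\boldsymbol W_S,\widetilde W_j)$ is centered Gaussian. We have $\mathrm{Var}(\widetilde W_j)=1$ and $\mathrm{Cov}(\boldsymbol W_S,\widetilde W_j)=(A-vI)\boldsymbol e_j$, where $\boldsymbol e_j$ is the $j$th unit vector. The Schur complement of $A$ in this covariance matrix is $v\{2-v(A^{-1})_{jj}\}$, which is positive on the stated set. The actual value of $v$ lies in that set, since $\sigma_j^2\le1/(A^{-1})_{jj}$. Finally, $\tanh$ is holomorphic and bounded on the strip $|\mathrm{Im}\,t|\le\pi/4$. So (2) is jointly analytic in $(A,v,u)$. ∎

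### B.4 Lemma 2 and its proof

**Lemma 2.** *If $\nu$ is a nonzero finite signed measure on $\mathbb R^2$, then $\int\tanh(y-u_1)\tanh(x-u_2)\,d\nu(y,x)\ne0$ for almost every $u$.*

*Proof.* The integral is analytic in $u$. If it vanished identically, so would its mixed derivative, which is the convolution of $\nu$ with $\mathrm{sech}^2(y)\,\mathrm{sech}^2(x)$. The Fourier transform of $\mathrm{sech}^2$ is $\pi t/\sinh(\pi t/2)>0$. Hence $\nu$ would be zero. ∎

### B.5 Lemma 3 and its proof

**Lemma 3.** *On a tree, let $m$ and $g$ be bounded. The Taylor coefficient of $\rho^b$ in (A.1) is*
$$
\frac1{b!}\int g\,(c_bH_{b,j}-q_b)\,d\gamma,\tag{A.6}
$$
*where $b!=\prod_eb_e!$ and $q_b$ is a polynomial of degree at most $\deg H_{b,j}$ that does not depend on $g$. Moreover:*

*(a) If $c_{b'}$ is constant for all $b'\le b$ coordinatewise, the coefficient is zero for every $g$.*

*(b) If $c_b$ is not constant, the coefficient is nonzero for some bounded $g$.*

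*Proof.* Let $K_r(s,t)=\sum_kr^k\mathrm{He}_k(s)\mathrm{He}_k(t)/k!$ be Mehler's kernel. The density of $\boldsymbol W$ with respect to $\gamma$ is
$$
f_\rho(\boldsymbol w)=\prod_{e=\{k,l\}}K_{\rho_e}(w_k,w_l).
$$
Its coefficient of $\rho^b$ is $H_{b,j}(x)\psi_b(\boldsymbol z)/b!$. This gives the first term of (A.6).

Let $\mathcal N$ be the set of neighbors of $j$. For $v\in\mathcal N$, write $\rho_v$ and $b_v$ for the values on the edge $\{j,v\}$. The density of $(\boldsymbol W,\widetilde W_j)$ with respect to $\gamma$ is $f_\rho(x,\boldsymbol z)a_\rho(x',\boldsymbol z)$, where
$$
a_\rho(x',\boldsymbol z)=\frac{\prod_{v\in\mathcal N}K_{\rho_v}(x',z_v)}{\int\prod_{v\in\mathcal N}K_{\rho_v}(t,z_v)\,d\gamma(t)} .
$$
This vector is a nondegenerate Gaussian whose covariance is analytic in $\rho$. By Lemma 1, Taylor coefficients may be taken under the integral.

Call a power series in $(\rho_v)_{v\in\mathcal N}$ *admissible* if its coefficient of $\prod_v\rho_v^{k_v}$ is a polynomial in $(x,x',\boldsymbol z_{\mathcal N})$ of degree at most $k_v$ in each $z_v$ and at most $\sum_vk_v$ in $x'$. Products of admissible series are admissible. So is the reciprocal of an admissible series with constant term one, by the geometric series. The numerator and denominator of $a_\rho$ are admissible, and the denominator has constant term one. Hence $a_\rho(x',\boldsymbol z)\prod_{v\in\mathcal N}K_{\rho_v}(x,z_v)$ is admissible.

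Expand its coefficient of $\prod_v\rho_v^{b_v}$ in the products $\prod_{v\in\mathcal N}\mathrm{He}_{b'_v}(z_v)$ with $b'_v\le b_v$. Then multiply by the Mehler coefficients of the edges not at $j$. This shows that the coefficient of $\rho^b$ in $f_\rho a_\rho$ has the form
$$
\frac1{b!}\sum_{b'\le b}P_{b,b'}(x,x')\,\psi_{b'}(\boldsymbol z),
$$
where each $P_{b,b'}$ is a polynomial of degree at most $\sum_{v\in\mathcal N}b_v=\deg H_{b,j}$ in $x'$. Thus (A.6) holds with
$$
q_b(x')=\sum_{b'\le b}\int c_{b'}(x)P_{b,b'}(x,x')\,d\gamma(x).
$$

For (a), replace $m$ by $m-\int m(t,\boldsymbol z)\,d\gamma(t)$. This leaves (A.1) unchanged and turns every constant $c_{b'}$ into zero. Both terms of (A.6) then vanish.

For (b), suppose that (A.6) is zero for all bounded $g$. Then $c_bH_{b,j}=q_b$ almost everywhere. Since $c_b$ is bounded, $|q_b|\le C|H_{b,j}|$ on the real line. All roots of $H_{b,j}$ are real, because it is a product of Hermite polynomials. Hence $H_{b,j}$ divides $q_b$. By the degree bound, the quotient $c_b$ is constant, a contradiction. ∎

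### B.6 Lemma 4 and its proof

**Lemma 4.** *If $\phi$ is bounded and $\int\phi\,\psi_b\,d\gamma=0$ for all $b$, then $\phi=0$ almost everywhere.*

*Proof.* Root the tree at $j$. List the other vertices as $v_1,\dots,v_{p-1}$ with parents before children, and let $e_i$ join $v_i$ to its parent. Put
$$
I_i(z_{v_1},\dots,z_{v_i})=\int\phi(\boldsymbol z)\prod_{l>i}H_{b,v_l}(z_{v_l})\,d\gamma(z_{v_{i+1}},\dots,z_{v_{p-1}}).
$$
This function is bounded and involves only the $b_{e_l}$ with $l>i$. By hypothesis, $I_0=0$ for all $b$.

Suppose that $I_{i-1}=0$ almost everywhere for all $b$. Write $H_{b,v_i}=\mathrm{He}_{b_{e_i}}\cdot P$, where $P$ is the product over the edges from $v_i$ to its children. Then
$$
0=I_{i-1}=\int I_i\,P(z_{v_i})\,\mathrm{He}_{b_{e_i}}(z_{v_i})\,d\gamma(z_{v_i}).
$$
Neither $I_i$ nor $P$ involves $b_{e_i}$. Completeness of the Hermite polynomials gives $I_iP=0$ almost everywhere. Since $P$ is a nonzero polynomial, $I_i=0$ almost everywhere. By induction, $\phi=I_{p-1}=0$. ∎

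### B.7 Lemma 5 and its proof

The next proof adapts the correlation bound for CART splits of Klusowski and Tian (2024) from additive functions to monotone functions of a linear index.

**Lemma 5.** *Assume Conditions 1 and 3. There is $C_1=C_1(\Lambda,\gamma_0)$ such that, if $p,D\ge2$, $N\ge C_15^D\log p$ and $M\ge16D\log p$, then with probability at least $1-2/p$,*
$$
\max_j\big\|\widehat X_j-\mathbb E\{g_2(X_j)\mid\boldsymbol X_{-j}\}\big\|_{L^2}^2\le C_1\sqrt{\log D/D}.
$$

*Proof.* Splits on $X_k$ are splits on $W_k$. Fix $j$, and put $U=g(W_j)$ and $f=\mathbb E(U\mid\boldsymbol W_{-j})$. For a probability measure $Q$, let $\mathcal I_Q(A)=(\int_AU\,dQ)^2/Q(A)$, with $0/0=0$. The CART gain of splitting $A$ into $A_1$ and $A_2$ is $\mathcal I_Q(A_1)+\mathcal I_Q(A_2)-\mathcal I_Q(A)$. Let $\Delta(A)$ be the supremum of this gain under the population law, over all coordinates $k\ne j$ and all thresholds.

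*Step 1: a population inequality.* We have $f=\chi(\mu_j)$ with $\chi(t)=\mathbb Eg(t+\sigma_j\xi)$. The function $\chi$ is nondecreasing, and $\chi'(t)=\mathbb E[\xi g(t+\sigma_j\xi)]/\sigma_j\le1/\sigma_j$. Hence
$$
\{\chi(t)-\chi(t')\}(t-t')\ge\sigma_j\{\chi(t)-\chi(t')\}^2 .
$$
Averaging over two independent draws from a cell $A$ gives $\sigma_j\mathrm{Var}(f\mid A)\le\mathrm{Cov}(f,\mu_j\mid A)$. Also $\mu_j=\sum_{k\ne j}\beta_kW_k$ with $\beta_k=-\sigma_j^2(R^{-1})_{jk}$, so $\|\beta\|_1/\sigma_j\le\Lambda$.

For a partition $\mathcal A$ into cells, put $r=f-\mathbb E(f\mid\mathcal A)$. Summing over cells, we obtain
$$
\mathbb Er^2\le\Lambda\max_{k\ne j}\sum_{A\in\mathcal A}|\mathbb E(r\mathbf 1_AW_k)| .
$$
The population gain of the split $A_1=A\cap\{W_k>t\}$ equals $\{\mathbb E(r\mathbf 1_{A_1})\}^2\,\mathbb P(A)/\{\mathbb P(A_1)\mathbb P(A_2)\}$. Therefore $|\mathbb E(r\mathbf 1_{A_1})|\le\frac12\sqrt{\mathbb P(A)\Delta(A)}$.

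For $t_0>0$, write $W_k=-t_0+\int_{-t_0}^{t_0}\mathbf 1\{W_k>t\}\,dt+W_k'$, where $\mathbb E|W_k'|\le e^{-t_0^2/2}$. Using $\mathbb E(r\mathbf 1_A)=0$, $|r|\le2$ and the Cauchy–Schwarz inequality, we get
$$
\mathbb Er^2\le\Lambda t_0\Big\{\sum_{A\in\mathcal A}\Delta(A)\Big\}^{1/2}+2\Lambda e^{-t_0^2/2}.\tag{A.7}
$$

*Step 2: uniform deviations.* Put $\omega=2^{-D}/(18D)$. The intersections of at most $D+1$ coordinate half-spaces pick out at most $\mathcal G=\{2p(N+1)\}^{D+1}$ subsets of $N$ points. Let $P_N$ be the empirical law of the training sample and $Q$ that of one resample. With suprema over this class,
$$
\mathbb P\{\sup|P_N-\mathbb P|>\omega/6\}\le8\mathcal Ge^{-N\omega^2/1152},\qquad
\mathbb P\{\sup|Q-P_N|>\omega/6\mid\text{data}\}\le2\mathcal Ge^{-\gamma_0N\omega^2/18}.
$$
The first bound is the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). The second is a union bound with the inequality of Hoeffding (1963), which holds with or without replacement. For large $C_1$, both bounds are at most $1/(pD)$.

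Call the data, or the resample, *good* if its deviation is at most $\omega/6$. Suppose both are good. We have $U=-1+\int_{-1}^1\mathbf 1\{U>t\}\,dt$, and $\{U>t\}$ is a coordinate half-space. So for every cell $A$ of depth at most $D$, both $Q(A)$ and $\int_AU\,dQ$ are within $\omega$ of their population values. On the convex set $|a|\le b$, the partial derivatives of $a^2/b$ are bounded by 2 and 1. Hence every empirical gain is within $9\omega$ of the population gain.

*Step 3: one tree.* Fix good data and a good resample, and let $\mathbb E_*$ denote the average over candidate sets. At each node $A$, a best coordinate is a candidate with probability at least $\gamma_0$. So the expected population gain of the chosen split is at least $\gamma_0\Delta(A)-18\omega$. This also holds at a node that cannot be split because it holds one distinct observation, since then $\Delta(A)\le9\omega$.

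Let $\mathcal A_d$ be the partition at depth $d$. The population gains sum to at most $\mathrm{Var}(f)\le1$, so
$$
\gamma_0\sum_{d<D}\mathbb E_*\sum_{A\in\mathcal A_d}\Delta(A)\le1+18\cdot2^D\omega\le2 .
$$
For some $d<D$, we therefore have $\mathbb E_*\sum_{A\in\mathcal A_d}\Delta(A)\le2/(\gamma_0D)$. Apply (A.7) to $\mathcal A_d$ with $t_0=\sqrt{\log D}$. Since refinement reduces the error, Jensen's inequality gives
$$
\mathbb E_*\|f-\mathbb E(f\mid\mathcal A_D)\|_{L^2}^2\le C\sqrt{\log D/D}.
$$

In a leaf $A$, let $\delta_A$ be the difference between the resample mean and the population mean of $U$. Step 2 gives $\mathbb P(A)|\delta_A|\le2\omega$, and $|\delta_A|\le2$. Estimating the leaf means thus adds at most $4\cdot2^D\omega\le1/D$ to the squared error.

*Step 4: the forest.* Fix good data. The squared $L^2$ errors of the $M$ trees are i.i.d. in $[0,4]$. By Steps 2 and 3, their mean is at most $C\sqrt{\log D/D}$. By Hoeffding's inequality, their average exceeds this mean by more than $D^{-1/2}$ with probability at most $e^{-M/(8D)}\le p^{-2}$. By convexity, the squared error of the forest is at most this average. A union bound over $j$ and over the event that the data are not good completes the proof. ∎
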